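# A Direct Proof of the Static–Dynamic Equivalence in Multistage Distributionally Robust Linear Optimization with Nested Distance

Claude

*Autonomous unpublished manuscript*

Gao, Arora and Huang showed that a multistage linear program made robust with the nested distance, around a stagewise independent scenario tree, has the same value as a dynamic program built from one-period Wasserstein distances. We give a short proof based on one observation. An adversary who chooses each perturbation from the perturbed history and the current nominal outcome generates a transport plan that is already bi-causal. Consequently, we need no duality theorem, no approximation of causal plans by bi-causal ones, and no semicontinuity in the data. All orders $p\in[1,\infty]$ are treated together, and the value functions may be discontinuous or infinite.

## 1. Introduction

A multistage stochastic program is usually solved on a scenario tree that only approximates the true data process. Distributionally robust optimization (DRO) offers two ways to guard against the error. A *static* model lets an adversary choose the law of the entire process. A *dynamic* model lets the adversary choose one transition at a time. The first is easier to interpret and the second is easier to solve.

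The main result of Gao et al. (2024), their Theorem 3, connects the two. For a stagewise independent nominal tree, the static model with the nested distance and the dynamic model with the Wasserstein distance have the same value, and a finite-dimensional recursion computes it. This paper gives a simpler proof of that theorem.

### 1.1. Challenges in Proving the Equivalence

The nested distance imposes two non-anticipativity conditions on a transport plan. The first, causality, is linear in the plan. The second involves the unknown law and is nonlinear.

The original proof drops the second condition. It solves the relaxed problem by conditioning, two interchangeability principles and Wasserstein duality (Gao et al. 2024, Propositions EC.1–EC.4). It then restores the condition by moving the worst-case points apart until the transport map is injective. This requires lower semicontinuity of the value function in the data, which is argued through Lagrangian duality (their Proposition EC.5). Finite and infinite $p$ receive separate proofs. This leads us to ask:

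*Question: Can one write down a nearly worst-case plan that satisfies both conditions from the start?*

### 1.2. Our Contributions

(I) We answer the question with a feedback construction. It evaluates the static risk of any measurable cost as a composition of one-period operators (Proposition 1). With a single random stage, the same proposition evaluates the Wasserstein risk. The equivalence then follows by backward induction (Theorem 1).

(II) We prove the theorem under its stated hypotheses. These do not imply the semicontinuity used in the original proof (Example 1), so the existence of Borel policies needs an argument. When the cost-to-go functions are lower semicontinuous in the decision, choosing points of least norm suffices. For the remaining instances we derive a selection lemma from two classical theorems of descriptive set theory.

### 1.3. Related Literature

The nested distance is developed in Pflug and Pichler (2012), and Analui and Pflug (2014) brought it into DRO. The theorem proved here belongs to Gao et al. (2024). The upper bound in our Proposition 1 is a condensed form of their conditioning argument.

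*On causal and bi-causal uncertainty sets.* Jiang (2024) proves a dynamic duality formula for causal DRO and passes to bi-causal plans under a continuity condition. Mirmominov and Wiesel (2024) prove a dynamic programming principle for a variant of the nested distance. They use lower semicontinuous costs, compact control sets and an approximation argument. Both papers allow dependent nominal processes.

*On product measures.* The closest precedent for our observation is Backhoff et al. (2017, Theorem 2.9 of the arXiv version). For a product source measure and a separable cost, they show that the causal and bi-causal transport problems have equal values. We do not invoke this result, since the plan we need can be written down directly. Coupling with a product measure one coordinate at a time goes back at least to Marton (1986).

*On robust dynamic programming.* Feedback adversaries and backward induction are standard for rectangular models (Iyengar 2005, Nilim and El Ghaoui 2005), including those with Wasserstein balls (Yang 2021). The one-period case of Proposition 1 is well known; see Zhang et al. (2022). Our selection lemma uses the one-dimensional case of a countable intersection property of convex sets due to Klee (1956). Schlee (1991) studies Borel sets with convex sections.

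Section 2 fixes the model and Section 3 presents the argument. Section 4, which the main theorem does not use, treats dependent trees. Section 5 concludes, and the proofs are in the Supplementary Material.

## 2. The Multistage Robust Model

### 2.1. Policies and Assumptions

The stage-$t$ data $\xi_t=(A_t,B_t,c_t,b_t)$ lie in a subset $\Xi_t$ of a normed space $(\mathbb R^{d_t},\|\cdot\|)$, and $\Xi_1$ is a single point. Write $\xi_{[t]}=(\xi_1,\dots,\xi_t)\in\Xi_{[t]}$. The feasible sets are

$$\mathcal X_1=\{x\ge0:A_1x=b_1\}\neq\emptyset,\qquad \mathcal X_t(x,\xi_t)=\{y\ge0:A_ty=b_t-B_tx\}.$$

A *policy* $\boldsymbol x\in\mathcal X$ consists of $x_1\in\mathcal X_1$ and Borel maps $x_t$ on $\Xi_{[t]}$ with $x_t\in\mathcal X_t(x_{t-1},\xi_t)$ on every path. A decision is *reachable* if it ends a feasible sequence of decisions along some path.

The nominal process $\widehat\xi_{[T]}$ has a finitely supported law $\widehat{\mathbb P}$ on $\Xi_{[T]}$. Its marginals are $\widehat{\mathbb P}_t$, with supports $\widehat\Xi_t$. The following are the assumptions of Gao et al. (2024).

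**Assumption 1 (Stagewise independence).** $\widehat{\mathbb P}$ is the product of its marginals.

**Assumption 2 (Relatively complete recourse).** $\mathcal X_t(x,\xi_t)\ne\emptyset$ for every reachable stage-$(t-1)$ decision $x$ and every $\xi_t\in\Xi_t$.

**Assumption 3 (Sufficiently expensive recourse).** For each $x_1\in\mathcal X_1$, the nominal problem over stages $2,\dots,T$, a finite linear program on the tree, is bounded below.

### 2.2. Nested Distance and Robust Risk

Let $\mathcal F_t=\sigma(\widehat\xi_{[t]},\xi_{[t]})$. A transport plan $\gamma$ between $\widehat{\mathbb P}$ and $\mathbb P$ is *bi-causal* if, for $t=2,\dots,T$,

$$\operatorname{Law}_\gamma(\widehat\xi_t\mid\mathcal F_{t-1})=\widehat{\mathbb P}_{t|\widehat\xi_{[t-1]}},\tag{1a}$$

$$\operatorname{Law}_\gamma(\xi_t\mid\mathcal F_{t-1})=\mathbb P_{t|\xi_{[t-1]}}.\tag{1b}$$

Condition (1b) holds exactly when its left side depends on $\xi_{[t-1]}$ alone. Let $\mathsf d$ be the $\ell_p$-norm of $(\|\xi_t-\widehat\xi_t\|)_{t\le T}$. The nested distance $\mathsf D_p(\widehat{\mathbb P},\mathbb P)$ is the infimum of $\|\mathsf d\|_{L^p(\gamma)}$ over bi-causal plans.

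Given $\vartheta,\lambda>0$, the robust risk of a cost $Z$ is

$$\mathcal R[Z]=\begin{cases}\sup\{\mathbb E_{\mathbb P}[Z]:\mathsf D_\infty(\widehat{\mathbb P},\mathbb P)\le\vartheta\},&p=\infty,\\[2pt] \sup_{\mathbb P}\{\mathbb E_{\mathbb P}[Z]-\lambda\mathsf D_p^p(\widehat{\mathbb P},\mathbb P)\},&p<\infty.\end{cases}$$

The static problem is

$$\inf_{\boldsymbol x\in\mathcal X}\ \mathcal R\Big[\sum_{t=1}^Tc_t^\top x_t\Big].\tag{S}$$

Define the one-period risk $\rho_t$ in the same way, using the Wasserstein distance from $\widehat{\mathbb P}_t$. With only one random stage every plan is bi-causal, so $\rho_t$ is a special case of $\mathcal R$.

**Setup.** We make two conventions explicit. Each $\Xi_t$ is Borel, which ensures that the conditional laws in (1) exist. Also $\infty-\infty=-\infty$, so laws with an undefined objective do not contribute to a supremum.

## 3. Dynamic Programming Reformulations

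### 3.1. Risk Evaluation by Feedback

To treat all $p$ together, put

$$\kappa(\widehat\xi,\xi)=\begin{cases}\lambda\|\xi-\widehat\xi\|^p,&p<\infty,\\ 0,&p=\infty,\ \|\xi-\widehat\xi\|\le\vartheta,\\ +\infty,&p=\infty,\ \|\xi-\widehat\xi\|>\vartheta.\end{cases}$$

For $f:\Xi_t\to\mathbb R\cup\{+\infty\}$, define

$$S_tf=\mathbb E_{\widehat{\mathbb P}_t}\Big[\sup_{\xi\in\Xi_t}\{f(\xi)-\kappa(\widehat\xi_t,\xi)\}\Big].\tag{2}$$

On functions of $\xi_{[t]}$, the operator acts on the last variable. It is monotone and commutes with adding a real function of $\xi_{[t-1]}$. The expectation is a finite sum, and each term exceeds $-\infty$ because $\xi=\widehat\xi_t$ is allowed.

**Proposition 1.** *Under Assumption 1, every universally measurable $Z:\Xi_{[T]}\to\mathbb R\cup\{+\infty\}$ satisfies*

$$\mathcal R[Z]=S_2S_3\cdots S_TZ.$$

*In particular, $\rho_t=S_t$ on such functions.*

The idea of the proof is as follows. Conditioning with (1a) gives "$\le$". For "$\ge$", note that a near-maximizer in (2) depends only on the perturbed history and the current nominal outcome:

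$$\xi_t=\tau_t(\xi_{[t-1]},\widehat\xi_t).\tag{3}$$

Given both histories, $\xi_t$ therefore has law $\tau_t(\xi_{[t-1]},\cdot)_\#\widehat{\mathbb P}_t$. The nominal history does not appear, so (1b) holds. Two nominal paths may merge, because they are treated alike from then on. Appendix EC.1 gives the details.

### 3.2. Policy Optimization

The dynamic problem is defined by $\mathcal Q_{T+1}=0$ and

$$\begin{aligned}\mathcal Q_t(x,\xi_{[t-1]})&=\inf_{y(\cdot)\in\mathcal X_t(x,\cdot)}\rho_t\big[c_t^\top y(\xi_t)+\mathcal Q_{t+1}(y(\xi_t),\xi_{[t]})\big],\quad t=2,\dots,T,\\ \mathcal Q_1&=\inf_{x_1\in\mathcal X_1}\{c_1^\top x_1+\mathcal Q_2(x_1,\xi_1)\},\end{aligned}\tag{D}$$

where $y(\cdot)$ ranges over feasible Borel rules. The finite-dimensional recursion is defined by $q_{T+1}=0$ and

$$\begin{aligned}Q_t(x,\widehat\xi_t)&=\sup_{\xi_t\in\Xi_t}\Big\{\inf_{y\in\mathcal X_t(x,\xi_t)}\{c_t^\top y+q_{t+1}(y)\}-\kappa(\widehat\xi_t,\xi_t)\Big\},\\ q_t(x)&=\mathbb E_{\widehat{\mathbb P}_t}[Q_t(x,\widehat\xi_t)].\end{aligned}\tag{4}$$

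**Theorem 1 (Gao et al. 2024, Theorem 3).** *Let $p\in[1,\infty]$ and let Assumptions 1–3 hold. Then* (S) *has optimal value $\mathcal Q_1$. Moreover, $\mathcal Q_t(x,\xi_{[t-1]})=q_t(x)$ for $t=2,\dots,T$, every reachable $x$ and every $\xi_{[t-1]}$.*

By Proposition 1, both problems are built from the operators $S_t$. It remains to check that minimizing pointwise is optimal in a single stage.

**Lemma 1.** *Let Assumptions 1–3 hold, and let $2\le t\le T$.*

(I) *We have $Q_t>-\infty$. Every rule $y(\cdot)\in\mathcal X_t(x,\cdot)$ satisfies $S_t[c_t^\top y+q_{t+1}(y)]\ge q_t(x)$.*

(II) *Let $x_{t-1}$ and $w_{t-1}$ be Borel on $\Xi_{[t-1]}$, with $x_{t-1}$ reachable and $q_t(x_{t-1})\le w_{t-1}\le+\infty$. For each $\epsilon>0$ there are Borel $x_t,w_t$ on $\Xi_{[t]}$ with*

$$x_t\in\mathcal X_t(x_{t-1},\xi_t),\qquad q_{t+1}(x_t)\le w_t,\qquad S_t[c_t^\top x_t+w_t]\le w_{t-1}+\epsilon.$$

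Here $w_t$ is a budget for the remaining cost. It stands in for $q_{t+1}(x_t)$, which is not known to be Borel. The lemma and the theorem are proved in Appendix EC.2.

**Remark 1 (Optimal policies).** Suppose a policy attains the inner infimum in (4) on every path, and $x_1$ minimizes $c_1^\top x_1+q_2(x_1)$. Then the last inequality in Lemma 1(I) is an equality at every stage, so the policy is optimal for both (S) and (D). This recovers Remark 5 of Gao et al. (2024). ♣

**Example 1 (Semicontinuity can fail).** Let $T=3$ and $p=\infty$, with a radius large enough to cover the sample spaces. The stages are as follows.

- Stage 1 chooses $x\in[0,1]$ at no cost.
- Stage 2 observes $b\in[0,1]$ and chooses $y\in\mathbb R^2_+$ with $y_1=x+b$ at no cost.
- Stage 3 observes $a\in[0,1]$ and pays $z\ge0$, subject to $az\ge a-y_1-a^2y_2$.

Assumptions 1–3 hold for any independent nominal tree, and

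$$q_3(y)=\sup_{0<a\le1}(1-y_1/a-ay_2)_+,\qquad y\in\mathbb R^2_+.$$

This equals $1$ if $y_1=0$, and $0$ if $4y_1y_2\ge1$. The optimal stage-2 value is thus $\mathbf 1\{x+b=0\}$, which is not lower semicontinuous in $b$ when $x=0$. So Proposition EC.5 of Gao et al. (2024) needs a further hypothesis. The function $q_2(x)=\mathbf 1\{x=0\}$ on $[0,1]$ is not lower semicontinuous either. Theorem 1 still applies. ♣

## 4. Risk Evaluation on Dependent Trees

Theorems 1 and 2 of Gao et al. (2024) evaluate a fixed policy without Assumption 1. In that setting merging paths can violate (1b), and we use their device of separating the worst-case points. Let $Z_T=Z$ be real-valued and Borel, and put

$$Z_{t-1}(\widehat\xi_{[t-1]},\xi_{[t-1]})=\mathbb E_{\widehat{\mathbb P}_{t|\widehat\xi_{[t-1]}}}\Big[\sup_{\xi_t\in\Xi_t}\{Z_t(\widehat\xi_{[t]},\xi_{[t]})-\kappa(\widehat\xi_t,\xi_t)\}\Big].\tag{5}$$

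**Proposition 2.** *Suppose that for $t\ge2$ the function $Z_t$ is lower semicontinuous in $\xi_t$, and that the sets $\{\xi\in\Xi_t:\kappa(\widehat\xi,\xi)<\infty\}$, $\widehat\xi\in\widehat\Xi_t$, have no isolated points. Then $\mathcal R[Z]=Z_1$. If $p<\infty$ and these hypotheses hold for every $\lambda\ge0$, then, writing $Z_1^\lambda$ for $Z_1$,*

$$\sup\{\mathbb E_{\mathbb P}[Z]:\mathsf D_p(\widehat{\mathbb P},\mathbb P)\le\vartheta\}=\min_{\lambda\ge0}\{\lambda\vartheta^p+Z_1^\lambda\}.\tag{6}$$

The proof is in Appendix EC.4. The condition on isolated points is absent from the original statements, but it cannot simply be dropped.

**Example 2 (Isolated points).** Let $\Xi_2=\{0,1\}$ and $\Xi_3=\{0,2\}$, with $\widehat\xi_2$ uniform and $\widehat\xi_3=2\widehat\xi_2$. Take $Z=\xi_2$, $p=\infty$ and $\vartheta=1$. Recursion (5) gives $Z_1=1$. Any plan with $\mathsf d<2$ has $\xi_3=2\widehat\xi_2$, so (1b) forces $\widehat\xi_2$ to be a function of $\xi_2$. Hence $\xi_2$ is uniform and $\mathcal R[Z]=1/2$. ♣

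## 5. Concluding Remarks

Under stagewise independence, the ordinary feedback adversary of robust dynamic programming is admissible for the nested distance. This accounts for the equivalence of the static and dynamic models. The linear structure of the program enters our proof only to exclude the value $-\infty$ and to select Borel decisions.

# Supplementary Material

## EC.1. Proof of Proposition 1

Put $Z_T=Z$, $Z_{t-1}=S_tZ_t$ and $K_t=\sum_{s=2}^t\kappa(\widehat\xi_s,\xi_s)$. We must show that $\mathcal R[Z]=Z_1$.

*Lower bound.* Suprema and finite sums commute with increasing limits, so $S_2\cdots S_T\min(Z,n)\uparrow Z_1$. Since $\mathcal R$ is monotone, we may assume that $Z$ is bounded above.

Let $\tau_t(\xi_{[t-1]},\widehat\xi_t)$ maximize $Z_t(\xi_{[t-1]},\cdot)-\kappa(\widehat\xi_t,\cdot)$ to within $\epsilon$. Draw $\widehat\xi_{[T]}\sim\widehat{\mathbb P}$ and define $\xi_{[T]}$ by (3). Only finitely many paths occur, so the measurability of $\tau_t$ is irrelevant.

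Both histories up to $t-1$ are functions of $\widehat\xi_{[t-1]}$. Given them, $\widehat\xi_t$ has law $\widehat{\mathbb P}_t$ by independence, and $\xi_t$ has law $\tau_t(\xi_{[t-1]},\cdot)_\#\widehat{\mathbb P}_t$. The plan is therefore bi-causal. By the choice of $\tau_t$,

$$\mathbb E[Z_t-K_t]\ge\mathbb E[Z_{t-1}-K_{t-1}]-\epsilon.$$

Also $K_T<\infty$, which for $p=\infty$ means $\mathsf d\le\vartheta$. Hence

$$\mathcal R[Z]\ge\mathbb E[Z-K_T]\ge Z_1-(T-1)\epsilon.$$

*Upper bound.* Fix $\mathbb P$. We may assume that the negative part of $Z$ is $\mathbb P$-integrable. Let $\gamma$ be a plan between $\widehat{\mathbb P}$ and $\mathbb P$ satisfying (1a) and $\mathbb E_\gamma[K_T]<\infty$. We claim that, almost surely,

$$\mathbb E_\gamma[Z-K_T\mid\mathcal F_t]\le Z_t-K_t.$$

This is clear for $t=T$. If it holds for $t$, its left side is at most

$$\sup_\xi\{Z_t(\xi_{[t-1]},\xi)-\kappa(\widehat\xi_t,\xi)\}-K_{t-1}.$$

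For a fixed past, this is a function of $\widehat\xi_t$ alone. Integrating against the conditional law of $(\widehat\xi_t,\xi_t)$, whose first marginal is $\widehat{\mathbb P}_t$, gives the claim for $t-1$.

At $t=1$ we obtain $\mathbb E_{\mathbb P}[Z]-\mathbb E_\gamma[K_T]\le Z_1$. For $p<\infty$, optimizing over bi-causal $\gamma$ finishes the proof.

For $p=\infty$ and $\mathsf D_\infty(\widehat{\mathbb P},\mathbb P)\le\vartheta$, we need one such $\gamma$ with $\mathsf d\le\vartheta$. Take bi-causal plans $\gamma^n$ with $\mathsf d\le\vartheta+1/n$ almost surely. They have densities in $[0,1]$ with respect to the product of counting measure on $\operatorname{supp}\widehat{\mathbb P}$ and $\mathbb P$. A subsequence of the densities converges weakly in $L^2$, so along it $\gamma^n(E)\to\gamma(E)$ for every Borel set $E$. The limit has the same marginals and satisfies $\gamma(\mathsf d>\vartheta+1/k)=0$ for all $k$. It also inherits the identities

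$$\gamma(E\cap\{\widehat\xi_t=a\})=\widehat{\mathbb P}_t(\{a\})\,\gamma(E),\qquad E\in\mathcal F_{t-1},$$

which express (1a). □

## EC.2. Proofs for Section 3.2

For a fixed $t$, with $w\in\mathbb R$ and $r\in\mathbb R\cup\{+\infty\}$, define

$$\begin{aligned}U(x,w)&=\{u\in\mathbb R^{\widehat\Xi_t}:\ u\ge Q_t(x,\cdot),\ \mathbb E_{\widehat{\mathbb P}_t}[u]\le w\},\\ Y(x,\xi_t,r)&=\{y\in\mathcal X_t(x,\xi_t):\ c_t^\top y+q_{t+1}(y)\le r\}.\end{aligned}$$

The following statement, proved in Appendix EC.3, contains all the measurability we need.

**Lemma EC.1.** *Under Assumptions 1–3, the composition of $q_t$ with a Borel map is universally measurable. If the arguments of $U$ or $Y$ are Borel functions on a standard Borel space and the resulting sets are nonempty, then these sets have a Borel selection.*

*Proof of Lemma 1.* (I) Taking $\xi_s=\widehat\xi_s$ in (4) for all $s\ge t$ bounds $Q_t(x,\widehat\xi_t)$ below by the value of the nominal linear program on the subtree rooted at $\widehat\xi_t$, with incoming decision $x$. If that program were unbounded, it would have a recession direction of negative cost. Extended by zero, this would be such a direction for the program in Assumption 3. That program is feasible by Assumption 2, so it would be unbounded too. Hence $Q_t>-\infty$. The second assertion follows by inserting $y(\xi_t)$ in the infimum in (4).

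(II) Where $w_{t-1}<\infty$, the set $U(x_{t-1},w_{t-1})$ contains $Q_t(x_{t-1},\cdot)$. Let $u$ be a Borel selection there, and put $u=+\infty$ elsewhere. Define

$$r=\min_{\widehat\xi\in\widehat\Xi_t}\{u(\widehat\xi)+\kappa(\widehat\xi,\xi_t)\}+\epsilon.$$

By (4),

$$\inf_{y\in\mathcal X_t(x_{t-1},\xi_t)}\{c_t^\top y+q_{t+1}(y)\}\le r-\epsilon.$$

So $Y(x_{t-1},\xi_t,r)$ is nonempty where $r<\infty$. Where $r=\infty$, it is nonempty by Assumption 2. Let $x_t$ be a Borel selection and put $w_t=r-c_t^\top x_t$. Then $q_{t+1}(x_t)\le w_t$, and

$$S_t[c_t^\top x_t+w_t]=S_tr\le\mathbb E_{\widehat{\mathbb P}_t}[u]+\epsilon\le w_{t-1}+\epsilon.\qquad\square$$

*Proof of Theorem 1.* By Proposition 1, the objective of a policy in (S) is

$$c_1^\top x_1+S_2\big[c_2^\top x_2+S_3[\cdots+S_T[c_T^\top x_T]\cdots]\big].\tag{EC.1}$$

Applying Lemma 1(I) from the inside out shows that this is at least $c_1^\top x_1+q_2(x_1)$.

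Conversely, fix $x_1\in\mathcal X_1$, put $w_1=q_2(x_1)$, and apply Lemma 1(II) for $t=2,\dots,T$. This gives a policy with $w_T\ge0$. Working from the inside out again, (EC.1) is at most $c_1^\top x_1+q_2(x_1)+(T-1)\epsilon$. Thus (S) has value

$$\inf_{x_1\in\mathcal X_1}\{c_1^\top x_1+q_2(x_1)\}.\tag{EC.2}$$

For (D), suppose that $\mathcal Q_{t+1}=q_{t+1}$ at reachable decisions, as holds for $t=T$. Since $\rho_t=S_t$, every reachable $x$ satisfies

$$\mathcal Q_t(x,\xi_{[t-1]})=\inf_{y(\cdot)\in\mathcal X_t(x,\cdot)}S_t[c_t^\top y+q_{t+1}(y)]=q_t(x).$$

The last equality is Lemma 1, with part (II) applied to the constants $x_{t-1}=x$ and $w_{t-1}=q_t(x)$. This completes the induction and shows that $\mathcal Q_1$ equals (EC.2). □

## EC.3. Proof of Lemma EC.1

### EC.3.1. Lower Semicontinuous Cost-to-Go

The functions $Q_t(\cdot,\widehat\xi)$ are convex, since partial minimization, suprema and sums preserve convexity. If they are also lower semicontinuous, then $q_t$ is Borel, and $U$ and $Y$ have closed graphs and convex values.

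For any such set-valued map $h\mapsto G_h\subset\mathbb R^n$, select the point of least Euclidean norm wherever $G_h\neq\emptyset$. For closed $F$, the function $m_F(h)=\inf\{|y|:y\in G_h\cap F\}$ is lower semicontinuous. The selected point lies in $F$ exactly when $m_F(h)=m_{\mathbb R^n}(h)$. So the selection is Borel.

This argument always applies to the polyhedra $Y(x,\xi_t,+\infty)$. We may therefore take $r$ real below.

### EC.3.2. General Cost-to-Go

We use the universal measurability of analytic sets and two classical theorems (Kechris 1995, Theorems 21.10, 18.18 and 28.5). Let $H$ be a standard Borel space.

- *Arsenin–Kunugui.* A Borel subset of $H\times\mathbb R$ with $\sigma$-compact sections has a Borel projection on $H$.
- *Novikov.* Countably many analytic subsets of $H$ with empty intersection have Borel supersets with empty intersection.

Call a family $(G_h)_{h\in H}$ of subsets of $\mathbb R^n$ *tame* if $G_h=\bigcap_{\omega\in\Omega}C_{h,\omega}$, where $\Omega$ is a nonempty standard Borel space, each $C_{h,\omega}$ is convex, and the relation $y\in C_{h,\omega}$ is Borel. The relation $y\notin G_h$ is then analytic.

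Polyhedra with Borel coefficients are tame. Directly from the definition, tameness is preserved by finite intersections, intersections over part of the index, Borel changes of index, and preimages under affine maps with Borel coefficients.

*Step 1: Projections of tame families are tame.* It suffices to consider the map $\pi$ that deletes the last coordinate.

A family of intervals with empty intersection has a countable subfamily with empty intersection. Indeed, the complement of an interval consists of at most two half-lines, and any union of half-lines pointing the same way equals a countable subunion. Applying this on each fiber of $\pi$ gives

$$\pi G_h=\bigcap_{(\omega_i)\in\Omega^{\mathbb N}}\pi\Big(\bigcap_iC_{h,\omega_i}\Big).$$

The projections on the right are convex. They are jointly Borel by the Arsenin–Kunugui theorem, because intervals are $\sigma$-compact.

*Step 2: A tame family of nonempty sets has a Borel selection.* First let $n=1$. For rational $s$, the sets

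$$\{h:G_h\cap(-\infty,s]=\emptyset\}\quad\text{and}\quad\{h:G_h\cap[s,\infty)=\emptyset\}$$

are disjoint, and they are analytic by Step 1. Choose a Borel set $N_s$ that contains the first and misses the second. Put $f_0(h)=\sup\{s\in\mathbb Q:h\in N_s\}$, replacing infinite values by $0$.

If $G_h$ is a single point, that point is $f_0(h)$. Otherwise $G_h$ contains a rational. Let $f_1,f_2,\dots$ enumerate the rational constants. The analytic sets $\{h:f_i(h)\notin G_h\}$, $i\ge0$, then have empty intersection. Take Borel supersets as in Novikov's theorem, and select $f_i(h)$ for the first $i$ whose superset misses $h$.

For $n>1$, select from $\pi G_h$ by induction, and then select from the fiber over the chosen point.

*Step 3: The families $U$ and $Y$ are tame.* Suppose that $\operatorname{epi}q_{t+1}$ is tame, as it is for $t=T$. Then the family

$$E_\xi=\{(x,r,y):y\in Y(x,\xi,r)\},\qquad\xi\in\Xi_t,$$

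is tame, being the intersection of a polyhedron with an affine preimage of that epigraph. By Step 1, so is its projection $E'_\xi$ on $(x,r)$.

Now $Q_t(x,\widehat\xi)\le v$ holds exactly when

$$\big(x,\ v+\kappa(\widehat\xi,\xi)+1/k\big)\in E'_\xi\quad\text{for all }k\ge1\text{ and all }\xi\text{ with }\kappa(\widehat\xi,\xi)<\infty.$$

Hence each $\operatorname{epi}Q_t(\cdot,\widehat\xi)$ is tame. So is the graph of $U$, and so is its projection on $(x,w)$, which is $\operatorname{epi}q_t$. This completes the induction.

The families $U$ and $Y$ are affine preimages of their graphs, so Step 2 provides the selections. Finally, the sets $\{q_t>v\}$ and their Borel preimages are analytic, hence universally measurable. □

## EC.4. Proof of Proposition 2

The upper bound of Appendix EC.1 holds with $\widehat{\mathbb P}_t$ replaced by the nominal conditional law.

For the lower bound, fix a real $\alpha_1<Z_1$ and move forward through the tree. At a node with target $\alpha_{t-1}<Z_{t-1}$, assign to the children real numbers $\beta$ that lie strictly below the suprema in (5) and have conditional mean $\alpha_{t-1}$. For each child, the set $\{\xi_t:Z_t-\kappa>\beta\}$ is nonempty and relatively open in $\{\kappa<\infty\}$, hence infinite. Choose distinct points for distinct children, and set $\alpha_t=\beta+\kappa<Z_t$.

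The two histories now determine each other, so the plan is bi-causal. Moreover,

$$\mathbb E[Z-K_T]>\mathbb E[\alpha_T-K_T]=\alpha_1.$$

This proves $\mathcal R[Z]=Z_1$. The stage-2 points can also be chosen to avoid any given finite set.

For (6), associate with each finitely supported bi-causal plan the numbers $z=\mathbb E[Z]$ and $k=\mathbb E[\mathsf d^p]-\vartheta^p$. We have shown that

$$\lambda\vartheta^p+Z_1^\lambda=\sup\{z-\lambda k\}.$$

This is lower semicontinuous in $\lambda$, and the identity plan shows that it tends to $+\infty$. So the minimum in (6) is attained. The upper bound gives "$\le$" in (6).

Fix a real $\alpha$ below the minimum. Let $\Lambda$ be the set of $\lambda\ge0$ for which some plan has $k\le0$ and $z-\lambda k>\alpha$. It is relatively open, and the identity plan shows that it is nonempty. If $0\in\Lambda$, the left side of (6) exceeds $\alpha$.

Otherwise $\lambda_*=\inf\Lambda$ is not in $\Lambda$. Given $\delta>0$, a point of $\Lambda$ below $\lambda_*+\delta$ yields a plan with

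$$k_0\le0,\qquad z_0-\lambda_*k_0>\alpha-\delta\vartheta^p.$$

Choose a second plan with $z_1-\lambda_*k_1>\alpha$ that avoids the stage-2 points of the first. Since $\lambda_*\notin\Lambda$, we have $k_1>0$. Every mixture of the two plans is bi-causal, because $\xi_2$ reveals which one is in use. The mixture with $k=0$ is feasible and has $z>\alpha-\delta\vartheta^p$. Letting $\delta\downarrow0$ and then raising $\alpha$ to the minimum proves (6). □
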